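# Best Fitting Fixed-Length Substring Patterns Have Approximation Threshold Θ(log n log log n)

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ono and Ng proposed *density* as a measure of how tightly a union of pattern languages fits a set of strings. They proved that maximizing it over unbounded unions of fixed-length substring patterns is NP-complete on three letters. We determine the approximability of this problem up to a constant factor, on every fixed alphabet with at least two letters. For $n$ input strings, a deterministic polynomial-time algorithm comes within a factor $O(\log n\log\log n)$ of the maximum density. No factor $o(\log n\log\log n)$ is achievable unless $\mathrm{NP}\subseteq\mathrm{DTIME}(N^{O(\log N)})$, and no factor $O(\log n)$ is achievable unless P = NP. Both lower bounds hold for patterns of logarithmic length.

## 1 Introduction

Pattern languages, introduced by Angluin [1], are a standard way to describe what a set of strings has in common. When only positive examples are available, many descriptions are consistent with the data, and one needs a reason to prefer one of them. Ono and Ng [15] prefer the description that generates the fewest strings up to the length of the longest example, and call the resulting problem Maximum Density Patterns (MDP). Measures of this kind were also studied for biosequences [13] and for inductive inference [14].

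For substring patterns of a given length $l$, Ono and Ng solve MDP in polynomial time when the number of patterns is bounded by a constant. Their main theorem states that the problem is NP-complete when this number is unbounded. The proof is a reduction from 3-Set Cover, and uses three letters and patterns of polynomial length. We know of no later improvement, and of no earlier approximation bound for this problem.

Their reduction makes the useful patterns non-overlapping, so that the size of a language is essentially proportional to the number of patterns. Overlaps destroy this proportionality. For example, the language of all words of length $l$ containing a fixed word $w$ lies inside the language of $w$ alone, however many offsets $w$ may take. This raises two questions: (1) how much can overlaps save, beyond what shared subwords explain, and (2) do these savings make MDP harder to approximate than Set Cover?

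We show that the saving is at most a factor $O(\log\log n)$, and that this factor multiplies the $\log n$ hardness of Set Cover. The approximation threshold is therefore $\Theta(\log n\log\log n)$ (Theorems 2 and 3).

Several tools come from earlier work. The algorithm uses Chvátal's greedy rule [6], and its analysis uses the martingale energy inequality [9]. The overlap structure in the reduction is modelled on Carleson's family of dyadic rectangles [4], as presented by Tao [17]. The idea of multiplying a Set Cover gap by the depth of a critical branching process is due to Halperin and Krauthgamer [10]. We also hide values in two shares by means of a two-source extractor [5, 7, 18], and we use first-hit weights as in the capacity estimates of Benjamini, Pemantle and Peres [3].

Section 2 fixes notation and lists the results we quote. Section 3 defines the problem and states two probabilistic estimates, one for each direction. Section 4 derives the algorithm and the lower bounds. The longer proofs are given in full in the appendix.

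## 2 Preliminaries

Let $\Sigma=\mathbb Z_q$ be a fixed alphabet with $q\ge2$. Implicit constants may depend on $q$. Logarithms are to base 2, and $H_n=1+\frac12+\dots+\frac1n$. For a set $S$ of strings, $\|S\|$ is the sum of their lengths. For a random variable $f$, we write $\|f\|_2=(\mathbb E|f|^2)^{1/2}$.

A *substring pattern* has the form $x_1tx_2$, where $t$ is a non-empty word and the variables may be replaced by any words, including the empty word. We identify the pattern with $t$. Thus, for a set $T$ of words, $L(T)$ is the set of strings containing a member of $T$ as a substring. The solution space $\boldsymbol{Psub}_l^*$ of [15] consists of all sets $T\subseteq\Sigma^l$. A *window* of a string is an occurrence of a substring of length $l$. The number of strings of length $m$ in $L(T)$ can be computed in time polynomial in $m+\|T\|$, by counting paths in a string-matching automaton.

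We use four known results.

**Fact 1** ([6]). For a weighted Set Cover instance with $n$ elements, the greedy algorithm returns a cover of weight $H_n\sum_e\pi(e)$, where $\pi(e)\ge0$ are prices whose sum over any set of the instance is at most the weight of that set.

**Fact 2** ([2, 16]). There are a constant $\gamma>0$ and a polynomial-time map from 3-CNF formulas to lists of triples of literals with the following property. If the formula is satisfiable, some assignment makes exactly one literal true in every triple. Otherwise every assignment fails to do so on at least a $\gamma$ fraction of the triples.

This is the PCP theorem followed by the usual replacement of a clause $a\vee b\vee c$ by $(\bar a,u_1,u_2)$, $(u_2,b,u_3)$, $(u_3,u_4,\bar c)$, with new variables $u_i$.

**Fact 3** ([8, 12]). There are a constant $c_0>0$ and a polynomial-time map from 3-CNF formulas of length $N$ to Set Cover instances with an integer $k\ge1$, with the following property. If the formula is satisfiable, there is a cover by at most $k$ sets. Otherwise every cover has at least $c_0k\log N$ sets.

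The cited reduction has a universe of size $N^{\Theta(1)}$ and a gap logarithmic in that size. We do not need its sharp constant.

**Fact 4** ([11]). Given integers $A,M$ and $\epsilon\in(0,1)$, one can deterministically construct, in time polynomial in $AM/\epsilon$, a subset of $\{1,\dots,A\}^M$ that meets every product set $R_1\times\dots\times R_M$ of size at least $\epsilon A^M$.

## 3 The Density of a Union of Substring Patterns

We study the following problem.

> **Problem** MDP for $\boldsymbol{Psub}_l^*$
> **Input:** An integer $l\ge1$ and a set $S$ of $n$ strings of length at least $l$, the longest having length $m$.
> **Output:** A set $T\subseteq\Sigma^l$ with $S\subseteq L(T)$ that maximizes $d(T,S)=n/|L(T)\cap\Sigma^{\le m}|$.

A set $T$ with $S\subseteq L(T)$ *covers* $S$. An algorithm has *ratio* $R$ if it always returns a cover whose density is at least $1/R$ times the maximum.

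Let $p(T)$ be the probability that a uniformly random string of length $m$ lies in $L(T)$. Appending a letter preserves membership in $L(T)$, so
$$q^mp(T)\le|L(T)\cap\Sigma^{\le m}|\le2q^mp(T).\tag{1}$$
Up to a factor 2, the task is therefore to minimize $p(T)$.

### 3.1 Bounding the effect of overlaps

Put
$$r=m-l+1,\qquad K=\min\{r,\lceil l/2\rceil,\lceil\log n\rceil+1\},\qquad \Gamma=32\lceil\log K\rceil+48.$$
Call a word $w$ *long* if $l-K<|w|\le l$. The next lemma says that if no long subword is shared too heavily, overlaps reduce $p(T)$ by at most a factor $O(\Gamma)$.

**Lemma 1.** *Let $T\subseteq\Sigma^l$, and let $\pi:T\to\mathbb R_{\ge0}$ be non-zero on at most $n$ words and have sum $\Pi$. Suppose that every long word $w$ satisfies*
$$\sum_{t\in T:\ t\text{ contains }w}\pi(t)\le q^{-|w|}.$$
*Then $p(T)\ge r\Pi/(r\Pi+\Gamma)$.*

The proof is in Appendix A.

### 3.2 Comparing two distributions

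From a 3-CNF formula $\varphi$ of length $N\ge2$ and an integer $g\ge1$ we build two distributions, $\mu$ and $\nu$. In Section 4.2, $\mu$ will measure the size of a language and $\nu$ will generate the examples.

**Labels.** Apply Fact 2 to $\varphi$. A *label* is a literal or one of the complementary constants $\bot$ (false) and $\top$ (true). For each triple $(u_1,u_2,u_3)$, form a *group* of 30 triples, counted with multiplicity, by taking all six orderings of each of
$$(u_1,u_2,u_3),\quad(u_1,\bar u_1,\bot),\quad(u_2,\bar u_2,\bot),\quad(u_3,\bar u_3,\bot),\quad(\top,\bot,\bot).$$
Concatenate the groups into one list, and repeat the list cyclically up to the next power $q^t$, where $t=O(\log N)$. Write its entries as $(\lambda_1(\omega),\lambda_2(\omega),\lambda_3(\omega))$ for $\omega\in\mathbb Z_q^t$.

Let $\rho$ be the distribution of a uniformly random entry, and let $\rho_1,\rho_2,\rho_3$ be its marginals. Pointwise, $\rho$ is within a factor 2 of the distribution of a uniformly random entry of the original list.

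**Lemma 2.** *There is a rational constant $\delta\in(0,1)$ such that the following holds whenever $\varphi$ is unsatisfiable. Let $(z_1,z_2,z_3)\sim\rho$, and let $f_a$ be a real function of $z_a$ for $a=1,2,3$. Then:*

1. *$\operatorname{Var}(f_a+f_b)\ge\delta(\operatorname{Var}f_a+\operatorname{Var}f_b)$ for $a\ne b$.*
2. *If $f_1,f_3\ge0$, then $\operatorname{Var}(f_1+f_2+f_3)+\mathbb E[f_1f_3]\ge\delta\sum_a\operatorname{Var}f_a$.*

**Shares.** For an integer $s$, an *$x$-share* is a pair $x=(x',x'')\in\mathbb Z_q^t\times\mathbb Z_q^s$, and a *$y$-share* is a pair $y=(y',y'')\in\mathbb Z_q^t\times\mathbb Z_q^{s+t-1}$. Together they determine $\omega(x,y)\in\mathbb Z_q^t$ by
$$\omega(x,y)_k=x'_k+y'_k+\sum_{j=1}^sx''_jy''_{j+k-1}.$$
A share may also carry any prescribed number of *padding* letters, which $\omega$ ignores. Everything in this subsection holds with any padding.

**Lemma 3.** *Let $x,y$ be independent uniform shares, and let $\omega=\omega(x,y)$.*

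1. *Conditioned on $x$ alone, or on $y$ alone, $\omega$ is uniform.*
2. *For every non-trivial character $\chi$ of $\mathbb Z_q^t$ and all functions $f,f'$,*
$$|\mathbb E[f(x)f'(y)\chi(\omega)]|\le2^{-s/2}\|f\|_2\|f'\|_2.$$
3. *If $\omega^*$ is uniform and independent of $(x,y)$, then for all functions $f,f'$,*
$$\big|\mathbb E[f(x,\omega)f'(y,\omega)]-\mathbb E[f(x,\omega^*)f'(y,\omega^*)]\big|\le q^t2^{-s/2}\|f\|_2\|f'\|_2.$$

Lemmas 2 and 3 are proved in Appendices B and C.

**The tree.** Take the complete ordered ternary tree of depth $g$, with leaves $1,\dots,\Lambda$ from left to right, where $\Lambda=3^g$. The children of $v$ are $v1,v2,v3$. The *path* of a node consists of the node and its ancestors, omitting the root. A node is *left* of another if all leaves below the first precede all leaves below the second. Choose the least $s$ for which
$$\varepsilon:=q^{2\Lambda t}2^{-s/2}\le\frac{\delta}{24\Lambda^2}.\tag{2}$$
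Then $s=O(\Lambda\log N)$.

Each non-root node $w$ has two shares $x_w,y_w$, and we put $\omega_w=\omega(x_w,y_w)$. If $w$ is an $a$-th child, its label is $z_w=\lambda_a(\omega_w)$. Let $\Omega$ be the set of all assignments to the shares, and let $\mu$ be uniform on $\Omega$. Define $\nu=D\mu$, where
$$D=\prod_{v\text{ internal}}\frac{\rho(z_{v1},z_{v2},z_{v3})}{\rho_1(z_{v1})\rho_2(z_{v2})\rho_3(z_{v3})}.$$
Under $\mu$ all labels are independent. Under $\nu$ the labels of every three siblings have joint distribution $\rho$.

The *view* $V_i$ of leaf $i$ consists of both shares of each node on its path, the $x$-shares of the nodes to its right, and the $y$-shares of the nodes to its left.

**Theorem 1.** *Let $C=9/\delta^2$.*

1. *If $\varphi$ is satisfiable, there are events $A_1,\dots,A_\Lambda$, with $A_i$ determined by the labels on the path of $i$, such that $\nu(\bigcup_iA_i)=1$ and $\mu(\bigcup_iA_i)\le36/g$.*
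2. *If $\varphi$ is unsatisfiable, then $\nu(\bigcup_iA_i)\le C\mu(\bigcup_iA_i)$ whenever each $A_i$ is determined by $V_i$.*

*Proof.* We prove Part 1 here and Part 2 in Appendix D. Fix the assignment given by Fact 2. Every triple in the support of $\rho$ then has exactly one true label. Let $A_i$ be the event that all labels on the path of $i$ are true. Under $\nu$ every internal node has a true child, so some $A_i$ occurs.

Let $\theta_a$ be the $\rho_a$-probability of a true label. Then $\theta_1+\theta_2+\theta_3=1$, and each $\theta_a\ge1/6$ by the symmetry of the original list. Let $p_h$ be the $\mu$-probability that one can descend from a node of height $h$ to a leaf by always moving to a true child. We have $p_0=1$ and
$$p_{h+1}=1-\prod_a(1-\theta_ap_h)\le p_h-\theta_1\theta_2p_h^2\le p_h-p_h^2/36.$$
Hence $1/p_{h+1}\ge1/p_h+1/36$, which gives $p_g\le36/g$. □

## 4 Approximability of the MDP Problem

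### 4.1 The upper bound

**Theorem 2.** *MDP for $\boldsymbol{Psub}_l^*$ has a deterministic polynomial-time algorithm with ratio $2+4H_n\Gamma=O(\log n\log\log n)$.*

*Proof.* We use the following algorithm.

> *ApproxMDP*$(S,l)$
> 1. For each long word $w$ occurring in $S$, form the set of members of $S$ containing $w$, and give it weight $q^{-|w|}$.
> 2. Run the greedy weighted Set Cover algorithm. Let $W$ be the set of chosen words.
> 3. In each member of $S$, choose a window containing a word of $W$.
> 4. Output the set $T_0$ of words in these windows.

There are at most $K\|S\|$ sets in line 1, so the running time is polynomial. Clearly $T_0$ covers $S$. Let $\Pi$ be the sum of the prices from Fact 1. Since $L(T_0)\subseteq L(W)$,
$$p(T_0)\le\sum_{w\in W}(m-|w|+1)q^{-|w|}\le(r+K-1)H_n\Pi\le2rH_n\Pi.$$

Let $T$ be any cover of $S$. Transfer the price of each member of $S$ to one word of $T$ that it contains. If that word contains $w$, so does the member of $S$. By Fact 1, the transferred prices therefore satisfy the hypothesis of Lemma 1. Consequently
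$$\frac{p(T_0)}{p(T)}\le\min\{1,2rH_n\Pi\}\Big(1+\frac{\Gamma}{r\Pi}\Big)\le1+2H_n\Gamma.$$
The theorem follows from (1). □

### 4.2 The lower bound

We state the lower bound in terms of $\|S\|$. Since $\|S\|\ge n$, it also holds in terms of $n$, and Theorem 2 is tight for both measures of size.

**Theorem 3.** *For every fixed $q\ge2$ there is a constant $c>0$ such that the following holds for MDP for $\boldsymbol{Psub}_l^*$, even on inputs with $l\le\log_q|S|$.*

1. *No polynomial-time algorithm has ratio $O(\log\|S\|)$, unless $\mathrm P=\mathrm{NP}$.*
2. *No polynomial-time algorithm has ratio $c\log\|S\|\log\log\|S\|$ on all sufficiently large inputs, unless $\mathrm{NP}\subseteq\mathrm{DTIME}(N^{O(\log N)})$.*

Both parts follow from one reduction. None of its constants depends on $g$.

**Lemma 4.** *There is a constant $c_1>0$ with the following property. Let $\varphi$ be a 3-CNF formula of sufficiently large length $N$, let $g\ge1$, and put $N'=N^{10^g}$. In time polynomial in $N'$ one can construct an instance $(S,l)$ with $l\le\log_q|S|$, and a number $\theta>0$, such that:*

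1. *If $\varphi$ is satisfiable, some cover $T$ of $S$ has $p(T)\le36\theta/g$.*
2. *If $\varphi$ is unsatisfiable, every cover $T$ of $S$ has $p(T)\ge c_1\theta\log N'$.*

*Proof.* Apply Section 3.2 to $\varphi$ and $g$. Separately, lengthen $\varphi$ to between $N'$ and $2N'$ symbols by repeating clauses, and apply Fact 3. This gives sets $U_1,\dots,U_M$ with union $U$, and an integer $k$. By repeating sets, we may assume that each element lies in at least three of them.

*Blocks.* Put $\beta=g(s+2t)$. For each leaf $i$ we define two words of length $2\beta$.

- The word $x^{(i)}$ consists of $\beta$ padding letters, followed by the $x$-shares of the nodes whose last leaf is $i$, padded to length $\beta$.
- The word $y^{(i)}$ consists of the $y$-shares of the nodes whose first leaf is $i$, padded to length $\beta$, followed by $\beta$ padding letters.

The padding in $x^{(i)}$ counts as part of the share $x_i$, and that in $y^{(i)}$ as part of $y_i$. Thus $\Omega$ is identified with $\Sigma^{4\beta\Lambda}$.

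Let $b=\lceil\log M\rceil$ and $\kappa=2\beta\Lambda+6b+16$. For $1\le j\le M$, the *core* $o_j$ is the *marker* $1^\kappa0$ followed by the $b$-digit binary expansion of $j-1$. Its length is $l_0=\kappa+1+b$. For $a\in\Omega$, define the *block*
$$B_j(a)=x^{(1)}\cdots x^{(\Lambda)}\;o_j\;y^{(1)}\cdots y^{(\Lambda)}.$$
Set $l=2\beta\Lambda+l_0$. Then $l\le2\kappa$, and the common length $|B|$ of the blocks satisfies $l\le|B|\le2l$.

The *$i$-th segment* of a block is
$$x^{(i)}\cdots x^{(\Lambda)}\;o_j\;y^{(1)}\cdots y^{(i)}.$$
Apart from the core, it consists exactly of the view $V_i$. Segments have length $l+2\beta$, and consecutive segments start $2\beta$ positions apart. This gives two properties.

- **(P1)** Every substring of a block of length at most $l$ lies inside a segment.
- **(P2)** Removing $\beta$ letters from each end of the $i$-th segment removes only padding. The resulting *$i$-th central window* contains the core and determines all labels on the path of $i$.

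*Examples.* Form a list $\widetilde\Omega$ containing $\lfloor2|\Omega|\nu(a)\rfloor$ copies of each $a\in\Omega$. Its length is between $|\Omega|$ and $2|\Omega|$. The distribution $\tilde\nu$ of a uniformly random entry therefore satisfies $\tilde\nu\le2\nu$. By Fact 4, construct $H\subseteq\widetilde\Omega^M$ meeting every product set of relative size at least $1/(|U|+1)$.

For each $\sigma\in\Sigma^l$, each $(a_1,\dots,a_M)\in H$ and each $e\in U$, put into $S$ the string
$$\sigma\,B_{j_1}(a_{j_1})\,\sigma\,B_{j_2}(a_{j_2})\,\sigma\cdots\sigma\,B_{j_f}(a_{j_f})\,\sigma,\tag{3}$$
where $j_1<\dots<j_f$ are the indices of the sets containing $e$. Every word of length $l$ begins some example, so $l\le\log_q|S|$. The greatest length $m$ satisfies
$$2(|B|+2l)\le m\le4Ml.\tag{4}$$
Put $\theta=kmq^{-l_0}$. We have $l=O(g9^g\log N+\log M)=O(\log N')$ and $|\Omega|\le q^{2l}$. The construction thus takes time polynomial in $N'$.

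*The satisfiable case.* Choose a cover of $U$ by at most $k$ sets, and take the events $A_i$ of Theorem 1(1). Let $T$ consist of the $i$-th central windows of the blocks $B_j(a)$, over all leaves $i$, all $a\in A_i$ and all $j$ in the cover. Every example contains a block $B_j(a)$ with $j$ in the cover and $\nu(a)>0$. Hence $T$ covers $S$.

Extend a random string of length $m$ by random letters on both sides. Suppose the original string contains a word of $T$. By (P2), a core $o_j$ with $j$ in the cover then occurs in it, and the surrounding letters form a block $B_j(a)$ with $a\in\bigcup_iA_i$. A union bound over $j$ and the position of the core gives $p(T)\le kmq^{-l_0}\cdot36/g$.

*The unsatisfiable case.* Let $T$ cover $S$. For fixed $\sigma$ and $j$, put
$$R_j^\sigma=\{a\in\Omega:\sigma B_j(a)\sigma\in L(T)\}.$$
By (P1), this is a union of events each determined by one view. Theorem 1(2) gives $\tilde\nu(R_j^\sigma)\le2C\mu(R_j^\sigma)$.

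Every window of (3) lies inside one of its substrings $\sigma B_j(a_j)\sigma$. Since $T$ covers $S$, the choice of $H$ implies
$$\prod_{j:\,e\in U_j}\big(1-\tilde\nu(R_j^\sigma)\big)<\frac1{|U|+1}\qquad\text{for all }e\in U.$$
Select each $U_j$ independently with probability $\tilde\nu(R_j^\sigma)$, and then add one set for each uncovered element. The expected size of this cover is at most $1+\sum_j\tilde\nu(R_j^\sigma)$. By Fact 3,
$$c_0k\log N'\le1+2C\sum_j\mu(R_j^\sigma).\tag{5}$$

Let $u_j$ be the probability that $\sigma B_j(a)\sigma'\in L(T)$, for independent uniform $\sigma,\sigma'\in\Sigma^l$ and $a\in\Omega$. No window of $\sigma B_j(a)\sigma$ meets both copies of $\sigma$, so $\mathbb E_\sigma\,\mu(R_j^\sigma)\le2u_j$. Averaging (5) over $\sigma$ yields
$$\sum_ju_j\ge\frac{c_0k\log N'-1}{4C}.\tag{6}$$

It remains to bound $p(T)$ from below. By (4), a random string $X$ of length $m$ has at least $m/2$ intervals of length $|B|+2l$. For each such interval and each $j$, consider the event that:

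- the interval has $o_j$ at its centre,
- the interval contains a word of $T$, and
- the marker occurs only once in $X$.

These events are pairwise disjoint. Two occurrences of the marker cannot overlap. So, once the core is fixed, a second marker prescribes at least $\kappa+1-b$ further letters. Each event therefore has probability at least $q^{-l_0}(u_j-m2^{b-\kappa-1})$.

By (4) and the choice of $\kappa$,
$$Mm2^{b-\kappa-1}\le4\kappa2^{3b-\kappa}\le4\kappa2^{-\kappa/2}\le1.$$
Thus $p(T)\ge\frac m2q^{-l_0}\big(\sum_ju_j-1\big)$. For large $N$, inequality (6) now gives Part 2 with $c_1=c_0/(16C)$. □

*The proof of Theorem 3.* In Lemma 4 we have $\log\|S\|\le c_2\log N'$ for a constant $c_2$ independent of $g$. Suppose an algorithm has ratio $R$ on this instance. If $\varphi$ is satisfiable, then by (1) its output $T$ has $p(T)\le72R\theta/g$. Computing $p(T)$ therefore decides the satisfiability of $\varphi$ whenever
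$$R<\frac{c_1}{72}\,g\log N'.\tag{7}$$

For Part 1, suppose $R\le A\log\|S\|$ for a constant $A$. Any constant $g>72Ac_2/c_1$ gives (7), and the reduction takes polynomial time.

For Part 2, take $g=\lfloor\log_{10}\log N\rfloor$. The reduction takes time $N^{O(\log N)}$, and $\log\log\|S\|\le7g$ for large $N$. Hence (7) holds if $c<c_1/(504c_2)$. □

Taking $g=1$ in Lemma 4, with density threshold $n/(72\theta q^m)$, also sharpens the NP-completeness result of [15].

**Corollary 1.** *The decision version of MDP for $\boldsymbol{Psub}_l^*$ is NP-complete on two letters, even when $l\le\log|S|$.* □

## 5 Conclusions and Future Work

We have shown that the best polynomial-time ratio for unbounded unions of fixed-length substring patterns is $\Theta(\log n\log\log n)$, unless NP has quasi-polynomial-time algorithms. The factor $\log n$ comes from covering the examples. The factor $\log\log n$ comes from overlaps between patterns, and makes the problem harder to approximate than Set Cover.

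Assuming only P ≠ NP, our reduction excludes every constant multiple of $\log n$. It is open whether the full lower bound follows from that assumption. We have also not determined the leading constant, or the threshold for regular patterns with several constant segments.

## Appendix

## A Proof of Lemma 1

We may assume $\Pi>0$. Put $\alpha(t)=q^l\pi(t)$ for $t\in T$, and $\alpha(t)=0$ for the other words of length $l$. Taking $w=t$ in the hypothesis gives $\alpha\le1$. Let $X_1,X_2,\dots$ be independent uniform letters, and put $\alpha_i=\alpha(X_i\cdots X_{i+l-1})$. Then $\mathbb E\alpha_i=\Pi$.

*Repeated occurrences.* Let $\operatorname{occ}(w,t)$ be the number of occurrences of $w$ in $t$. If $w$ is long, then $l-|w|\le|w|$. So for each $0\le d\le l-|w|$, at most one word $w_d$ of length $|w|+d$ both begins and ends with $w$. Such a word is long.

If $w$ occurs in $t$ at positions $i_1<\dots<i_j$, then $t$ contains the $j$ distinct words $w_0,w_{i_2-i_1},\dots,w_{i_j-i_1}$. Applying the hypothesis to each $w_d$ gives
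$$\sum_t\alpha(t)\operatorname{occ}(w,t)\le\sum_{d\ge0}q^{l-|w|-d}\le2q^{l-|w|}.\tag{8}$$

*Nearby windows.* Fix $i$. For $0\le d<K$, let $\mathcal F_d$ be the $\sigma$-field generated by $X_{i+d},\dots,X_{i+l-1}$. These fields decrease as $d$ grows. Put
$$b_d=\mathbb E[\alpha_{i+d}\mid\mathcal F_0]=\mathbb E[\alpha_{i+d}\mid\mathcal F_d],\qquad G=\sum_{d<K}b_d.$$
The word $w=X_{i+d}\cdots X_{i+l-1}$ is long, so (8) gives
$$\mathbb E\Big[\sum_{d'\le d}b_{d'}\,\Big|\,\mathcal F_d\Big]=q^{-d}\sum_t\alpha(t)\operatorname{occ}(w,t)\le2.\tag{9}$$

We now use the argument of the energy inequality [9]. Let $k=\lceil\log K\rceil+1$. We have
$$G^k\le k!\sum_{d_1\ge\dots\ge d_k}b_{d_1}\cdots b_{d_k}.$$
The first $k-1$ factors are $\mathcal F_{d_{k-1}}$-measurable. By (9), the sum over $d_k$ therefore costs at most a factor 2 in expectation. Repeating this step yields
$$\mathbb EG^k\le k!\,2^{k-1}\,\mathbb EG\le(2k)^{k-1}K\Pi.$$
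Since $\alpha_i\le1$, distinguishing the cases $G\le4k$ and $G>4k$ gives $\alpha_iG\le4k\alpha_i+G^k/(4k)^{k-1}$. As $K\le2^{k-1}$, we obtain
$$\sum_{d<K}\mathbb E[\alpha_i\alpha_{i+d}]=\mathbb E[\alpha_iG]\le(4k+1)\Pi.\tag{10}$$

*The second moment.* Let $J$ consist of the positions $1\le i\le r$ with $(i-1)\bmod2l<\lceil l/2\rceil$, and put $Z=\sum_{i\in J}\alpha_i$. Then $\mathbb EZ\ge r\Pi/4$. The set $J$ consists of runs of consecutive positions. Windows starting in different runs are disjoint, so such pairs contribute at most $(\mathbb EZ)^2$ to $\mathbb EZ^2$.

Two positions in one run have distance $d<\min\{r,\lceil l/2\rceil\}$. If $d\ge K$, then necessarily $K=\lceil\log n\rceil+1$. The later window contains $d$ new letters, and $\alpha$ is non-zero on at most $n$ words. Thus $\mathbb E[\alpha_i\alpha_{i+d}]\le nq^{-d}\Pi$, and these terms sum over $d\ge K$ to at most $\Pi$.

Together with (10), this gives $\mathbb EZ^2\le(\mathbb EZ)^2+(8k+4)\mathbb EZ$. By the Cauchy–Schwarz inequality,
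$$p(T)\ge\Pr[Z>0]\ge\frac{\mathbb EZ}{\mathbb EZ+8k+4}\ge\frac{r\Pi}{r\Pi+\Gamma}.\qquad\square$$

## B Proof of Lemma 2

We begin with Part 2. Let $\bar f=\mathbb E[f_1+f_2+f_3]$, and let $\mathcal E$ be the left side of the claimed inequality. For the $k$-th group, let $E_k$ be the sum of $(f_1+f_2+f_3-\bar f)^2+f_1f_3$ over its 30 triples. The average of the $E_k$ is at most $60\mathcal E$. Put
$$d_a(u)=f_a(u)-f_a(\bot),\qquad\theta=\bar f-\sum_af_a(\bot).$$

Fix a group $k$, and write $A\approx B$ for $|A-B|=O(\sqrt{E_k})$, with an absolute constant. Every triple of the group satisfies
$$d_1(z_1)+d_2(z_2)+d_3(z_3)\approx\theta.\tag{11}$$
For each label $u$ occurring in the group, all orderings of $(u,\bar u,\bot)$ belong to the group. Hence $d_a(u)+d_b(\bar u)\approx\theta$ whenever $a\ne b$. It follows that $d_1(u)\approx d_2(u)\approx d_3(u)$.

The group contains $(u,\bot,\bar u)$, $(u,\bar u,\bot)$, $(\bot,u,\bar u)$ and $(\bot,\top,\bot)$. Since $f_1,f_3\ge0$,
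$$|d_1(u)d_3(\bar u)|\le\big(f_1(u)+f_1(\bot)\big)\big(f_3(\bar u)+f_3(\bot)\big)\le4E_k.$$
So $d_1(u)\approx0$ or $d_3(\bar u)\approx0$, and in the second case $d_1(u)\approx\theta$.

Define an assignment by making a variable $u$ true exactly when $d_1(u)$ is closer to $\theta$ than to $0$. This assignment does not depend on $k$. By the relations above, $d_a(u)\approx\theta$ for each true label $u$ of the group, and $d_a(u)\approx0$ for each false one. If the triple defining the group does not have exactly one true literal, (11) gives $\theta\approx0$. This happens for at least a $\gamma$ fraction of the groups, so $\theta^2=O(\mathcal E/\gamma)$.

In every group $k$, each label satisfies $d_a(u)^2=O(\theta^2+E_k)$. Averaging gives $\operatorname{Var}f_a\le\mathbb Ed_a^2=O(\mathcal E/\gamma)$, which proves Part 2.

For Part 1, let $\bar f=\mathbb E[f_a+f_b]$, and let $E'_k$ be the sum of $(f_a+f_b-\bar f)^2$ over group $k$. For each label $u$ of the group, some triple of the group has $u$ in place $a$ and $\bot$ in place $b$. Thus $(f_a(u)+f_b(\bot)-\bar f)^2\le E'_k$. Averaging gives $\operatorname{Var}f_a=O(\operatorname{Var}(f_a+f_b))$, and the same holds for $f_b$. □

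## C Proof of Lemma 3

This is a standard extractor estimate (compare [5, 18]). We include the proof because $q$ need not be prime. Part 1 follows from the summands $x'$ and $y'$.

For Part 2, write $\chi(\omega)=\exp(2\pi i\langle a,\omega\rangle/q)$ with $a\ne0$. Then
$$\langle a,\omega\rangle=\langle a,x'\rangle+\langle a,y'\rangle+\langle Mx'',y''\rangle,\qquad\text{where }(Mx'')_h=\sum_{j+k-1=h}a_kx''_j.$$
Let $k_0$ be the first index with $a_{k_0}\ne0$. Coordinate $j+k_0-1$ of $Mx''$ is $a_{k_0}x''_j$ plus a combination of $x''_1,\dots,x''_{j-1}$. Given those earlier entries, it vanishes with probability at most $1/2$. Hence $\Pr[Mx''=0]\le2^{-s}$.

Let $\tilde x$ be an independent copy of $x$. By orthogonality of characters,
$$\mathbb E_y\big|\mathbb E_xf(x)\chi(\omega)\big|^2\le\mathbb E\big[|f(x)||f(\tilde x)|\,\mathbf 1_{Mx''=M\tilde x''}\big]\le2^{-s}\|f\|_2^2.$$
The Cauchy–Schwarz inequality in $y$ proves Part 2.

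For Part 3, use $\mathbf 1_{\omega=u}-q^{-t}=q^{-t}\sum_{\chi\ne1}\chi(\omega-u)$. By Part 2, the difference in question is at most
$$2^{-s/2}\sum_{u\in\mathbb Z_q^t}\|f(\cdot,u)\|_2\|f'(\cdot,u)\|_2\le q^t2^{-s/2}\|f\|_2\|f'\|_2.$$
By Part 1, the last two norms are the same whether computed with $\omega$ or with $\omega^*$. □

## D Proof of Part 2 of Theorem 1

Assume that $\varphi$ is unsatisfiable and that $A_i$ is determined by $V_i$. Put $R=\bigcup_iA_i$. All expectations, norms and inner products in this section refer to $\mu$.

For a set $J$ of leaves, let $D_J$ be the conditional expectation of $D$ given the values $\omega_w$ on the paths of the leaves in $J$. Since the $\omega_w$ are independent, $D_J$ has one factor for each internal node $v$. This factor is the density of the marginal of $\rho$ on those children of $v$ that lie on these paths, relative to the product of the corresponding $\rho_a$. It equals 1 when there is at most one such child.

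In particular $D_{\{i\}}=1$, and Lemma 3(1) gives $\mathbb E[D\mid V_i]=1$. Write $D_{ij}=D_{\{i,j\}}$. If $i$ lies below $va$ and $j$ below $vb$, with $a\ne b$, then
$$D_{ij}=\Delta_{ab}(z_{va},z_{vb}),\qquad\Delta_{ab}=\frac{\rho_{ab}}{\rho_a\rho_b},$$
where $\rho_{ab}$ is the marginal of $\rho$ on places $a$ and $b$.

For non-negative functions $\alpha_i$ of $V_i$, define
$$Z=\sum_i\alpha_i,\qquad Q=\sum_{i,j}\mathbb E[\alpha_i\alpha_jD_{ij}].$$
We will choose the $\alpha_i$ so that $Q$ is small, and then bound $\mathbb EZ^2$ in terms of $Q$.

### D.1 Values outside the paths are hidden

**Lemma 5.** *Let $F=\prod_{i\in J}\phi_i$, where $\phi_i$ is a function of $V_i$ with values in $[0,1]$ that is constant outside $A_i$. Then $|\mathbb E[FD]-\mathbb E[FD_J]|\le\varepsilon\mu(R)$.*

*Proof.* Expand $D$ in the characters of the tuple $(\omega_w)_w$. There are at most $q^{2\Lambda t}$ characters, and each coefficient has modulus at most $\mathbb ED=1$. Every character $\chi$ occurring in $D-D_J$ is non-trivial at some node $w$ outside the paths of $J$. It suffices to show that $|\mathbb E[F\chi]|\le2^{-s/2}\mu(R)$.

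Split $F=F_1F_2$ according to whether a leaf is left or right of $w$. Then $F_1$ does not depend on $y_w$, and $F_2$ does not depend on $x_w$. Each $F_a$ is a constant plus a function $F'_a$ with $|F'_a|\le\mathbf 1_R$.

Condition on all shares except $x_w,y_w$, and expand $F_1F_2\chi$. The terms containing one of the constants have mean zero by Lemma 3(1). By Lemma 3(2), the mean of $F'_1F'_2\chi$ has modulus at most $2^{-s/2}$ times the conditional probability of $R$. Now average over the other shares. □

### D.2 First-hit weights

**Lemma 6.** *There are functions $\alpha_i$ of $V_i$, with $0\le\alpha_i\le\mathbf 1_{A_i}$, such that $\mathbb EZ=\nu(R)$ and $Q\le5\nu(R)+\mu(R)$.*

*Proof.* Let $\tau$ be the least $i$ for which $A_i$ occurs, with $\tau=\infty$ outside $R$. Put
$$\alpha_i=\mathbb E[\mathbf 1_{\tau=i}D\mid V_i].$$
Then $0\le\alpha_i\le\mathbf 1_{A_i}$ and $\sum_i\mathbb E\alpha_i=\nu(R)$.

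Fix $i<j$. Let $v$ be their lowest common ancestor, with $i$ below $va$ and $j$ below $vb$. Let $J$ consist of all leaves left of $v$, together with the leaves below $va$ up to and including $i$. Let $B_{ij}$ be the event that $A_i$ occurs and no other $A_k$ with $k\in J$ occurs. It contains the event $\tau=i$.

Put $\psi=\mathbb E[\alpha_jD_{ij}\mid V_i]$. Since $\mathbb E[D_{ij}\mid V_i]=1$, we have $0\le\psi\le1$. We need two observations.

- We have $D_{J\cup\{j\}}=D_JD_{ij}$. Indeed, $va$ is the only child of $v$ on the paths of $J$, and adding $j$ changes only the factor at $v$.
- We have $\psi=\mathbb E[\alpha_jD_{ij}\mid(V_k)_{k\in J}]$. The extra shares in this conditioning are $x$-shares of nodes left of $i$, and these are independent of $(V_i,V_j)$.

The function $\mathbf 1_{B_{ij}}D_J$ is determined by $(V_k)_{k\in J}$. Applying Lemma 5 first to $J$ and then to $J\cup\{j\}$, we obtain
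$$\begin{aligned}
\mathbb E[\alpha_i\alpha_jD_{ij}]=\mathbb E[\mathbf 1_{\tau=i}\psi D]
&\le\mathbb E[\mathbf 1_{B_{ij}}\psi D]\\
&\le\mathbb E[\mathbf 1_{B_{ij}}\psi D_J]+\varepsilon\mu(R)\\
&=\mathbb E[\mathbf 1_{B_{ij}}\alpha_jD_{J\cup\{j\}}]+\varepsilon\mu(R)\\
&\le\mathbb E[\mathbf 1_{B_{ij}}\alpha_jD]+2\varepsilon\mu(R).
\end{aligned}$$

For fixed $j$, at most two of the events $B_{ij}$ occur together. To see this, note that if $B_{ij}$ occurs, then $\tau$ lies below $v$ and left of $vb$. So $v$ is determined as the lowest common ancestor of $\tau$ and $j$. For each of the at most two choices of $a<b$, the leaf $i$ must be the first leaf below $va$ whose event occurs.

Since $\mathbb E[\alpha_jD]=\mathbb E\alpha_j$, summing gives
$$\sum_{i<j}\mathbb E[\alpha_i\alpha_jD_{ij}]\le2\nu(R)+\Lambda^2\varepsilon\mu(R).$$
The diagonal terms of $Q$ sum to at most $\nu(R)$, and $2\Lambda^2\varepsilon\le1$ by (2). □

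### D.3 Comparing second moments

**Lemma 7.** *For all non-negative functions $\alpha_i$ of $V_i$, we have $\delta^2\,\mathbb EZ^2\le\frac32Q$.*

*Proof.* Fix an internal node $v$. Write $z_a=z_{va}$, and let $Z_a$ be the sum of the $\alpha_i$ over the leaves below $va$. We use three collections of shares.

- $\mathcal C$ consists of both shares of each node on the path of $v$, the $y$-shares of all nodes left of $v2$, and the $x$-shares of all nodes right of $v2$.
- $\xi$ consists of the $x$-shares in the subtree rooted at $v2$.
- $\eta$ consists of the $y$-shares in that subtree.

Besides $\mathcal C$, the sum $Z_1$ depends only on $\xi$ and the $x$-shares in the subtree of $v1$. Likewise $Z_2$ depends only on $\xi$ and $\eta$, and $Z_3$ only on $\eta$ and the $y$-shares in the subtree of $v3$. By Lemma 3(1), the variables $\mathcal C,\xi,z_1,z_2,z_3$ are mutually independent. The same holds with $\eta$ in place of $\xi$.

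Define seven *components* at $v$:
$$\begin{aligned}
h_a&=\mathbb E[Z_a\mid\mathcal C,z_a]-\mathbb E[Z_a\mid\mathcal C]&&(a=1,2,3),\\
e_a&=\mathbb E[Z_a\mid\mathcal C,\xi,z_a]-\mathbb E[Z_a\mid\mathcal C,\xi]-h_a&&(a=1,2),\\
e'_a&=\mathbb E[Z_a\mid\mathcal C,\eta,z_a]-\mathbb E[Z_a\mid\mathcal C,\eta]-h_a&&(a=2,3).
\end{aligned}$$
A component with index $a$ *belongs to* the node $va$. It has mean zero over $z_a$ when its other arguments are fixed. In addition, $e_a$ has mean zero over $\xi$, and $e'_a$ has mean zero over $\eta$. Each component $u$ with index $a$ is an orthogonal projection of $Z_a$. Since $0\le Z_a\le Z$,
$$\langle Z_a,u\rangle=\|u\|_2^2,\qquad\|u\|_2\le\|Z\|_2.\tag{12}$$
Let $\Psi_v$ be the sum of the squared norms of the seven components, and put $\Psi=\sum_v\Psi_v$.

*The inequality at one node.* For functions $f_a,f_b$ with indices $a\ne b$, write $[f_a,f_b]=\mathbb E[f_af_b\Delta_{ab}(z_a,z_b)]$. Put
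$$\Phi_v=\sum_{a<b}\big([Z_a,Z_b]-\mathbb E[Z_aZ_b]\big).$$
Grouping pairs of leaves by their lowest common ancestor gives $Q-\mathbb EZ^2=2\sum_v\Phi_v$.

Given $(\mathcal C,\xi)$, the pairs $(Z_1,z_1)$ and $(Z_2,z_2)$ are independent. Hence
$$[Z_1,Z_2]-\mathbb E[Z_1Z_2]=[h_1+e_1,h_2+e_2]=[h_1,h_2]+[e_1,e_2],$$
where the mixed terms vanish on averaging over $\xi$. For the indices $2,3$ we condition on $(\mathcal C,\eta)$ instead, and for $1,3$ on $\mathcal C$ alone. This gives
$$\Phi_v=\sum_{a<b}[h_a,h_b]+[e_1,e_2]+[e'_2,e'_3].$$

Put $f_a=\mathbb E[Z_a\mid\mathcal C,z_a]\ge0$. Conditional independence given $\mathcal C$ also shows that $[f_1,f_3]=[Z_1,Z_3]$. Apply Lemma 2(2) to $f_1,f_2,f_3$ for each value of $\mathcal C$, and average:
$$\sum_a\|h_a\|_2^2+2\sum_{a<b}[h_a,h_b]+[Z_1,Z_3]\ge\delta\sum_a\|h_a\|_2^2.$$
Apply Lemma 2(1) to $e_1,e_2$ for each value of $(\mathcal C,\xi)$, and average:
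$$\|e_1\|_2^2+\|e_2\|_2^2+2[e_1,e_2]\ge\delta\big(\|e_1\|_2^2+\|e_2\|_2^2\big).$$
The same inequality holds for $e'_2,e'_3$. Adding the three inequalities yields
$$\Psi_v+2\Phi_v+[Z_1,Z_3]\ge\delta\Psi_v.$$
All terms of $Q$ are non-negative, so the sum of $[Z_1,Z_3]$ over all $v$ is at most $Q/2$. Summing over $v$, we obtain
$$\tfrac32Q\ge\mathbb EZ^2-(1-\delta)\Psi.\tag{13}$$

*The components are almost orthogonal.* Let $u$ be a component belonging to a node $w$. With all other shares fixed, $u$ is a function of $\omega_w$ and one share of $w$, and it has mean zero over $\omega_w$. We claim that every function $f$ depending on at most one of the two shares of $w$ satisfies
$$|\langle u,f\rangle|\le\varepsilon\|u\|_2\|f\|_2.\tag{14}$$
If $f$ uses the same share as $u$, the inner product vanishes by Lemma 3(1). If it uses the other share, apply Lemma 3(3), in which the expectation with $\omega^*$ is zero. Then apply the Cauchy–Schwarz inequality over the remaining shares. This proves (14).

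Inequality (14) applies to $f=\alpha_i$ for each leaf $i$ not below $w$. It also bounds the inner product of two components belonging to different nodes. Indeed, one of the two nodes is not on the path of the other, and a component uses both shares only at nodes on the path of its own node.

Two different components belonging to the same node are orthogonal, with the possible exception of $e_2$ and $e'_2$. For this pair, apply Lemma 3(3) at $v2$. After $\omega_{v2}$ is replaced by an independent value, the overall expectation of $e_2e'_2$ is zero, because $e_2$ has mean zero over $\xi$ and $e'_2$ does not involve $\xi$. So the bound (14) holds for this pair too.

Let $Y$ be the sum of all components. There are at most $4\Lambda$ of them. By (12), (14) and $\|\alpha_i\|_2\le\|Z\|_2$,
$$\langle Z,Y\rangle\ge\Psi-4\Lambda^2\varepsilon\,\mathbb EZ^2,\qquad\|Y\|_2^2\le\Psi+16\Lambda^2\varepsilon\,\mathbb EZ^2.$$
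Expanding $\|Z-Y\|_2^2\ge0$ and using (2) gives $\Psi\le(1+\delta)\mathbb EZ^2$. Substituting this into (13) proves the lemma. □

### D.4 Completing the proof

We may assume $\nu(R)>\mu(R)$, since otherwise there is nothing to prove. Take the weights of Lemma 6. Then $Q\le6\nu(R)$, and $Z$ vanishes outside $R$. By the Cauchy–Schwarz inequality and Lemma 7,
$$\nu(R)^2=(\mathbb EZ)^2\le\mu(R)\,\mathbb EZ^2\le\frac9{\delta^2}\,\mu(R)\,\nu(R).$$
Hence $\nu(R)\le C\mu(R)$. □
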